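# A short proof of the Kuhn–Tucker theorem for nonlinear composite convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the duality theorem for the minimization of $\phi\circ f+g\circ L$ in reflexive Banach spaces. Here $\phi$, $f$, and $g$ are proper, lower semicontinuous, and convex, $\phi$ is increasing, $L$ is linear and bounded, and a Slater condition and a strong relative interior condition hold. The proof uses a change of variable and ordinary Fenchel–Rockafellar duality on the epigraph of $f$. It needs no chain rule, no saddle function theory, and no sum theorem for monotone operators, and it shows that the zeros of the Kuhn–Tucker operator form the whole product of the primal and dual solution sets. At a zero multiplier the operator must involve the normal cone to $\operatorname{dom}f$, and the maximality and closedness assertions assume that $\phi$ is nonconstant or that $\operatorname{dom}f$ is closed. Examples show that neither proviso can be dropped.

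## 1 Introduction

This note simplifies the proof of the main duality theorem for the problem below. We write $\Gamma_0(\mathcal X)$ for the set of proper lower semicontinuous convex functions $\mathcal X\to\left]-\infty,+\infty\right]$.

**Problem 1.1** The data are reflexive real Banach spaces $\mathcal X$ and $\mathcal Y$, a bounded linear operator $L\colon\mathcal X\to\mathcal Y$, functions $f\in\Gamma_0(\mathcal X)$ and $g\in\Gamma_0(\mathcal Y)$, and an increasing (that is, nondecreasing) function $\phi\in\Gamma_0(\mathbb R)$, extended by $\phi(+\infty)=+\infty$. The task is to
$$\underset{x\in\mathcal X}{\text{minimize}}\quad p(x)=\phi\big(f(x)\big)+g(Lx).\tag{1.1}$$
We write $\mathscr P$ for the solution set.

The choice $\phi=\mathrm{Id}$ gives the linear composite problem of [6], and $\phi=\iota_{]-\infty,0]}$ gives minimization under the constraint $f(x)\le0$. For general $\phi$, Theorem 3.7 of [S] identifies a dual problem and relates the primal and dual solutions to the zeros of a Kuhn–Tucker operator $\boldsymbol M+\boldsymbol S$, with $\boldsymbol M$ maximally monotone and $\boldsymbol S$ skew. Its proof uses the Fenchel–Rockafellar duality theorem and the maximal monotonicity of subdifferentials. It also uses the following:

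- **(a)** the formulas of Combari, Laghdir, and Thibault [4] for $(\phi\circ f)^*$ and $\partial(\phi\circ f)$, together with an argument that matches the multipliers in the two formulas;
- **(b)** the subdifferential sum rule;
- **(c)** Rockafellar's theorem on saddle operators [7];
- **(d)** a sum theorem for maximally monotone operators.

The published treatment by Briceño-Arias and Combettes [2], which allows further terms in the objective, also relies on (a)–(c); see Proposition 2.9, Lemma 2.11, and Proposition 3.2 there. Our proof uses none of (a)–(d). One substitution shows that the graph of $\boldsymbol M$ is that of a subdifferential with its coordinates permuted. Maximality follows, and so does the fact that $\boldsymbol M+\boldsymbol S$ vanishes exactly where the primal and dual objectives add up to zero. All that remains is strong duality, which we obtain from the linear theory.

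The statement in [S] needs two corrections, both already present in [2]. The term $\xi^*\partial f(x)$ must be read as the normal cone to $\operatorname{dom}f$ when $\xi^*=0$. For maximality and closedness, constant functions $\phi$ must be excluded, though only when $\operatorname{dom}f$ is not closed. Nothing is lost by these corrections: our theorem yields the literal statement of [S] in every instance in which that statement is true.

The individual devices have precedents. The perturbation $\phi(f(x)+\xi)$ belongs to the framework of [8] and appears in [2, (3.1)]. In Euclidean spaces, its conjugate and the resulting Fenchel–Young optimality conditions are found in [10, Section 3]. Exchanging primal and dual coordinates is the idea behind [7] and the partial inverse of [9]. The passage to the epigraph is used in finite dimensions in [3, Theorem 12], which builds on [5]. The epigraphical problem also occurs in [S, Proposition 3.6], where it plays no part in the proof of the theorem. Our contribution is to show that these devices, with a short verification of the qualification condition, give the entire theorem directly.

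Section 2 fixes notation and states the two results we quote. Section 3 contains the proof. Section 4, which the proof does not use, justifies the corrections.

## 2 Notation and background

All spaces are reflexive real Banach spaces. A product $\mathcal U\oplus\mathcal V$ carries the norm $(\|u\|^2+\|v\|^2)^{1/2}$ and the sum of the pairings. The graph and the zero set of $T\colon\mathcal U\to2^{\mathcal U^*}$ are $\operatorname{gra}T$ and $\operatorname{zer}T$. A subset of $\mathcal U\times\mathcal U^*$ is monotone if $\langle u-v,u^*-v^*\rangle\ge0$ for all of its points $(u,u^*)$ and $(v,v^*)$. The operator $T$ is maximally monotone if $\operatorname{gra}T$ is maximal among monotone sets.

For a convex set $C$, $\iota_C$ is its indicator function, $N_C=\partial\iota_C$, and $\operatorname{cone}C=\bigcup_{t>0}tC$. The notation $0\in\operatorname{sri}C$ means that $\operatorname{cone}C$ is a closed vector subspace. A minimizer of a function is any point at which it equals its infimum, even if that infimum is $+\infty$. This convention matters only for the dual problem when $\inf p=-\infty$.

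Let $h\colon\mathcal U\to\left]-\infty,+\infty\right]$ be proper, with conjugate $h^*$. By definition,
$$u^*\in\partial h(u)\;\Leftrightarrow\;u\text{ maximizes }\langle\cdot,u^*\rangle-h\;\Leftrightarrow\;h(u)+h^*(u^*)=\langle u,u^*\rangle.\tag{2.1}$$
If $h\in\Gamma_0(\mathcal U)$, then $h^*\in\Gamma_0(\mathcal U^*)$ and $h^{**}=h$, so that (2.1) is also equivalent to $u\in\partial h^*(u^*)$.

For $\xi^*\ge0$, the function $\xi^*f$ is understood to be $+\infty$ outside $\operatorname{dom}f$. Thus
$$\partial(\xi^*f)=\xi^*\partial f\quad\text{if }\xi^*>0,\qquad\partial(0f)=N_{\operatorname{dom}f}.\tag{2.2}$$

The perspective $\widetilde{f^*}(x^*,\xi^*)$ of $f^*$ equals $\xi^*f^*(x^*/\xi^*)$ if $\xi^*>0$, and $+\infty$ if $\xi^*<0$. If $\xi^*=0$, it equals the recession function $\sup_{t>0}(f^*(v^*+tx^*)-f^*(v^*))/t$, where $v^*\in\operatorname{dom}f^*$ is arbitrary. We have
$$(\forall\xi^*\ge0)\quad\widetilde{f^*}(x^*,\xi^*)=\sup_{x\in\operatorname{dom}f}\big(\langle x,x^*\rangle-\xi^*f(x)\big).\tag{2.3}$$
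This is immediate for $\xi^*>0$. For $\xi^*=0$, the difference quotient equals $\sup_{x\in\operatorname{dom}f}(\langle x,x^*\rangle-r(x)/t)$, where $r=f+f^*(v^*)-\langle\cdot,v^*\rangle\ge0$, and we take the supremum over $t$.

We quote two textbook results. Neither involves a nonlinear composition, and both are also used in [S].

**Fact 2.1** ([1]; [11, Theorem 2.8.3(vii) and Corollary 2.8.5]) Let $F\in\Gamma_0(\mathcal U)$, let $H\in\Gamma_0(\mathcal V)$, and let $\Lambda\colon\mathcal U\to\mathcal V$ be linear and bounded. If $0\in\operatorname{sri}(\Lambda(\operatorname{dom}F)-\operatorname{dom}H)$, then
$$\inf_{u\in\mathcal U}\big(F(u)+H(\Lambda u)\big)=-\min_{v^*\in\mathcal V^*}\big(F^*(-\Lambda^*v^*)+H^*(v^*)\big).$$

**Fact 2.2** ([11, Theorem 3.2.8]) If $h\in\Gamma_0(\mathcal U)$, then $\partial h$ is maximally monotone.

## 3 Duality and the Kuhn–Tucker operator

We work with the data of Problem 1.1. On $\boldsymbol{\mathcal X}=\mathcal X\oplus\mathbb R\oplus\mathcal Y^*$, define $\boldsymbol M\colon\boldsymbol{\mathcal X}\to2^{\boldsymbol{\mathcal X}^*}$ and $\boldsymbol S\colon\boldsymbol{\mathcal X}\to\boldsymbol{\mathcal X}^*$ by
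$$
\begin{aligned}
\boldsymbol M(x,\xi^*,y^*)&=\begin{cases}\partial(\xi^*f)(x)\times\big(\partial\phi^*(\xi^*)-f(x)\big)\times\partial g^*(y^*),&\text{if }x\in\operatorname{dom}f\text{ and }\xi^*\ge0;\\ \varnothing,&\text{otherwise,}\end{cases}\\
\boldsymbol S(x,\xi^*,y^*)&=(L^*y^*,0,-Lx).
\end{aligned}\tag{3.1}
$$
Some assertions will require that
$$\phi\text{ is not constant, or }\operatorname{dom}f\text{ is closed.}\tag{3.2}$$
The first step is a change of variable.

**Lemma 3.1** Define $G$ on $\mathcal X\oplus\mathbb R\oplus\mathcal Y$ by $G(x,\xi,y)=\phi(f(x)+\xi)+g(y)$. Then:

(i) $G$ is proper and convex. Under (3.2), it is lower semicontinuous.

(ii) $G^*(x^*,\xi^*,y^*)=\widetilde{f^*}(x^*,\xi^*)+\phi^*(\xi^*)+g^*(y^*)$.

(iii) $(x^*,\xi^*,y^*)\in\partial G(x,\xi,y)\;\Leftrightarrow\;(x^*,\xi,y)\in\boldsymbol M(x,\xi^*,y^*)$.

*Proof.* (i): Properness is clear, and convexity holds because $\phi$ is increasing and convex. A nonempty sublevel set of $\phi$ is either an interval $\left]-\infty,\beta\right]$ or $\mathbb R$, and in the latter case the convex function $\phi$ is constant. The corresponding sublevel set of $(x,\xi)\mapsto\phi(f(x)+\xi)$ is $\{(x,\xi)\mid f(x)+\xi\le\beta\}$ or $\operatorname{dom}f\times\mathbb R$. Under (3.2) it is therefore closed, and adding $g$ preserves lower semicontinuity.

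(ii)–(iii): Outside $\operatorname{dom}f\times\mathbb R\times\mathcal Y$ we have $G=+\infty$. The substitution $\eta=f(x)+\xi$ maps this set bijectively onto itself and separates the variables:
$$
\begin{aligned}
&\langle x,x^*\rangle+\xi\xi^*+\langle y,y^*\rangle-G(x,\xi,y)\\
&\qquad=\big[\langle x,x^*\rangle-\xi^*f(x)\big]+\big[\eta\xi^*-\phi(\eta)\big]+\big[\langle y,y^*\rangle-g(y)\big].
\end{aligned}\tag{3.3}
$$
If $\xi^*<0$, the middle bracket tends to $+\infty$ as $\eta\to-\infty$, since $\phi$ is increasing. Both sides of (ii) are then $+\infty$, and both sides of (iii) are false.

Let $\xi^*\ge0$. Taking suprema in (3.3) and using (2.3) gives (ii). Moreover, a point maximizes (3.3) if and only if it maximizes each bracket. By (2.1), this says that $(x^*,\xi^*,y^*)\in\partial G(x,\xi,y)$ if and only if
$$x\in\operatorname{dom}f,\quad x^*\in\partial(\xi^*f)(x),\quad f(x)+\xi\in\partial\phi^*(\xi^*),\quad y\in\partial g^*(y^*),$$
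which is (iii). ∎

The qualification conditions and the dual problem are those of [S].

**Assumption 3.2** The set $C=f^{-1}(\operatorname{dom}\phi)$ satisfies $0\in\operatorname{sri}(L(C)-\operatorname{dom}g)$, and $f(z)\in\operatorname{int}\operatorname{dom}\phi$ for some $z\in\operatorname{dom}f$.

**Problem 3.3** The dual task is to
$$\underset{(\xi^*,y^*)\in\mathbb R\times\mathcal Y^*}{\text{minimize}}\quad d(\xi^*,y^*)=\phi^*(\xi^*)+\widetilde{f^*}(-L^*y^*,\xi^*)+g^*(y^*).\tag{3.4}$$
We write $\mathscr D$ for the solution set.

**Proposition 3.4** Under Assumption 3.2, $\inf p=-\min d<+\infty$.

*Proof.* Since $0\in L(C)-\operatorname{dom}g$, we have $\inf p<+\infty$. Set
$$F=\iota_{\operatorname{epi}f},\qquad H(\eta,y)=\phi(\eta)+g(y),\qquad\Lambda(x,\eta)=(\eta,Lx).$$
As $\phi$ is increasing, $\inf(F+H\circ\Lambda)=\inf p$. By (2.3),
$$F^*\big(-\Lambda^*(\xi^*,y^*)\big)=\sup_{(x,\eta)\in\operatorname{epi}f}\big(\langle x,-L^*y^*\rangle-\eta\xi^*\big)=\widetilde{f^*}(-L^*y^*,\xi^*),$$
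all terms being $+\infty$ if $\xi^*<0$. The dual objective in Fact 2.1 is thus $d$, and it remains to check that the convex cone
$$K=\operatorname{cone}\big\{(\eta-\zeta,Lx-y)\bigm|(x,\eta)\in\operatorname{epi}f,\ \zeta\in\operatorname{dom}\phi,\ y\in\operatorname{dom}g\big\}$$
is a closed subspace. By assumption, $V=\operatorname{cone}(L(C)-\operatorname{dom}g)$ is a closed subspace. We show that $K=\mathbb R\times V$. Fix $\varepsilon>0$ such that $f(z)\pm\varepsilon\in\operatorname{dom}\phi$.

Taking $x\in C$ and $\eta=\zeta=f(x)$ gives $\{0\}\times V\subset K$. For $y\in\operatorname{dom}g$, we also have $(\pm\varepsilon,Lz-y)\in K$. Adding $(0,y-Lz)\in\{0\}\times V$ gives $(\pm\varepsilon,0)\in K$. Hence $\mathbb R\times V\subset K$.

Conversely, let $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$. For small $t\in\left]0,1\right]$, the point $z_t=(1-t)z+tx$ satisfies $f(z_t)\le f(z)+\varepsilon$ by convexity, so $z_t\in C$. Therefore
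$$t(Lx-y)=(Lz_t-y)-(1-t)(Lz-y)\in V.$$
Hence $K\subset\mathbb R\times V$. ∎

The theorem now follows. Its items are numbered as in [S, Theorem 3.7], where (iv) asserts only an inclusion.

**Theorem 3.5** In Problem 1.1, suppose that Assumption 3.2 holds, and let $\boldsymbol M$ and $\boldsymbol S$ be given by (3.1). Then:

(i) Problem 3.3 represents the Fenchel–Rockafellar dual of Problem 1.1, in the sense that
$$(\forall y^*\in\mathcal Y^*)\quad(\phi\circ f)^*(-L^*y^*)+g^*(y^*)=\min_{\xi^*\in\mathbb R}d(\xi^*,y^*).\tag{3.5}$$
Furthermore, $\mathscr D\neq\varnothing$.

(ii) Under (3.2), $\boldsymbol M$ is maximally monotone.

(iii) $\boldsymbol S$ is skew and $\|L\|$-Lipschitzian.

(iv) $\operatorname{zer}(\boldsymbol M+\boldsymbol S)=\mathscr P\times\mathscr D$. This set is convex and, under (3.2), closed.

(v) $\mathscr P=\bigcup_{(\xi^*,y^*)\in\mathbb R\times\mathcal Y^*}\{x\in\mathcal X\mid(x,\xi^*,y^*)\in\operatorname{zer}(\boldsymbol M+\boldsymbol S)\}$.

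*Proof.* (i): Proposition 3.4 gives $\mathscr D\ne\varnothing$. Now fix $y^*$ and replace $g$ by the linear form $\langle\cdot,y^*\rangle$. Its domain is $\mathcal Y$, so Assumption 3.2 still holds, and its conjugate is $\iota_{\{y^*\}}$. Proposition 3.4 then reads
$$(\phi\circ f)^*(-L^*y^*)=\min_{\xi^*\in\mathbb R}\big(\phi^*(\xi^*)+\widetilde{f^*}(-L^*y^*,\xi^*)\big).$$
Adding $g^*(y^*)$ gives (3.5).

(ii): The exchange
$$\big((x,\xi,y),(x^*,\xi^*,y^*)\big)\mapsto\big((x,\xi^*,y^*),(x^*,\xi,y)\big)$$
is a linear bijection which preserves the pairing $\langle x,x^*\rangle+\xi\xi^*+\langle y,y^*\rangle$. A set is therefore monotone if and only if its image is, and the same holds for maximal monotonicity. By Lemma 3.1(iii), the image of $\operatorname{gra}\partial G$ is $\operatorname{gra}\boldsymbol M$. By Lemma 3.1(i) and Fact 2.2, $\partial G$ is maximally monotone.

(iii): The operator $\boldsymbol S$ is linear. For $\boldsymbol x=(x,\xi^*,y^*)$, we have $\langle\boldsymbol x,\boldsymbol{Sx}\rangle=\langle x,L^*y^*\rangle-\langle Lx,y^*\rangle=0$ and $\|\boldsymbol{Sx}\|^2=\|L^*y^*\|^2+\|Lx\|^2\le\|L\|^2\|\boldsymbol x\|^2$.

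(iv): We have $p(x)=G(x,0,Lx)$ and, by Lemma 3.1(ii), $d(\xi^*,y^*)=G^*(-L^*y^*,\xi^*,y^*)$. The pairing of these two arguments is zero. Hence Lemma 3.1(iii) and (2.1) give
$$
\begin{aligned}
(x,\xi^*,y^*)\in\operatorname{zer}(\boldsymbol M+\boldsymbol S)
&\;\Leftrightarrow\;(-L^*y^*,0,Lx)\in\boldsymbol M(x,\xi^*,y^*)\\
&\;\Leftrightarrow\;(-L^*y^*,\xi^*,y^*)\in\partial G(x,0,Lx)\\
&\;\Leftrightarrow\;p(x)=-d(\xi^*,y^*).
\end{aligned}\tag{3.6}
$$
By Proposition 3.4, $p(x)\ge\inf p=-\min d\ge-d(\xi^*,y^*)$. The last line of (3.6) therefore holds exactly when $x\in\mathscr P$ and $(\xi^*,y^*)\in\mathscr D$. These two sets are convex because $G$ and $G^*$ are convex. Under (3.2) they are closed, because $G$ and $G^*$ are then lower semicontinuous.

(v): Project the identity in (iv) onto $\mathcal X$ and use $\mathscr D\ne\varnothing$. ∎

**Remark 3.6** The proof of (ii) does not use Assumption 3.2, and it shows that $\boldsymbol M$ is monotone even without (3.2). Under (3.2), the Kuhn–Tucker operator $\boldsymbol M+\boldsymbol S$ is maximally monotone as well, since $(\boldsymbol x,\boldsymbol x^*)\mapsto(\boldsymbol x,\boldsymbol x^*+\boldsymbol{Sx})$ is another linear bijection which preserves the pairing.

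## 4 Zero multipliers and constant outer functions

Read literally, [S, Theorem 3.7] omits (3.2) and concerns the operator $\boldsymbol M^\circ$ obtained from (3.1) by replacing $\partial(\xi^*f)(x)$ with the scalar multiple $\xi^*\partial f(x)$. By (2.2), $\operatorname{gra}\boldsymbol M^\circ\subset\operatorname{gra}\boldsymbol M$, and the two operators can differ only where $\xi^*=0$. In the next two examples, $\mathcal X=\mathcal Y=\mathbb R$, $L=\mathrm{Id}$, and Assumption 3.2 holds.

**Example 4.1** Let $\phi=\iota_{]-\infty,0]}$, $f=\iota_{[0,1]}-1$, and $g=\mathrm{Id}$. Then $\mathscr P=\{0\}$. A zero of $\boldsymbol M^\circ+\boldsymbol S$ would satisfy $y^*=1$, $\xi^*\in\partial\phi(-1)=\{0\}$, and $0\in0\cdot\partial f(x)+1$, which is impossible. Thus (v) fails for $\boldsymbol M^\circ$. Since $(0,0,1)\in\operatorname{zer}(\boldsymbol M+\boldsymbol S)$, the operator $\boldsymbol M$ is a proper monotone extension of $\boldsymbol M^\circ$, and (ii) fails for $\boldsymbol M^\circ$ too.

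**Example 4.2** Let $\phi=g=0$, and let $f=-\ln$ on $\left]0,+\infty\right[$ and $f=+\infty$ elsewhere. Then $\boldsymbol M^\circ=\boldsymbol M$, and $\operatorname{zer}(\boldsymbol M+\boldsymbol S)=\left]0,+\infty\right[\times\{0\}\times\{0\}$ is not closed.

**Proposition 4.3** If $\boldsymbol M$ is maximally monotone, then (3.2) holds. If $\boldsymbol M^\circ$ is maximally monotone, then $\boldsymbol M^\circ=\boldsymbol M$ and (3.2) holds.

*Proof.* Suppose that $\boldsymbol M$ is maximally monotone, that $\phi$ is constant, and that $\bar x\in\overline{\operatorname{dom}f}\setminus\operatorname{dom}f$. Since $\operatorname{dom}\phi^*=\{0\}$, each point of the nonempty set $\operatorname{gra}\boldsymbol M$ has the form $((x,0,y^*),(x^*,\xi,y))$, with $x^*\in N_{\operatorname{dom}f}(x)$ and $y\in\partial g^*(y^*)$. Fix $(\bar y^*,\bar y)\in\operatorname{gra}\partial g^*$. For each such point,
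$$\langle x-\bar x,x^*\rangle+\langle y-\bar y,y^*-\bar y^*\rangle\ge0.$$
Adjoining $((\bar x,0,\bar y^*),(0,0,\bar y))$ to $\operatorname{gra}\boldsymbol M$ thus gives a strictly larger monotone set, a contradiction. The second claim follows because $\boldsymbol M$ is a monotone extension of $\boldsymbol M^\circ$. ∎

Consequently, whenever item (ii) of [S, Theorem 3.7] is true as literally stated, all five of its items are given by Theorem 3.5.
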